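# A Short Proof of the Linear Convergence of L-DQN

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives an elementary proof of the convergence theorem of Can, Soori, Mehri Dehnavi and Gürbüzbalaban for L-DQN, an asynchronous limited-memory quasi-Newton method. The proof consists of one Lipschitz estimate and an induction. It covers the whole stepsize interval of the theorem, any number of workers and arbitrary delays, and it gives an explicit rate. A one-dimensional example shows that the theorem's Hessian assumption has to be read uniformly in space, as we read it here.

**Keywords:** Quasi-Newton methods · Asynchronous optimization · Linear convergence

## 1 Introduction

When a dataset is split among $n$ workers, training a model often amounts to computing

$$
x^*:=\operatorname*{argmin}_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f_i(x), \tag{1}
$$

where only worker $i$ has access to $f_i$. In an asynchronous method, a master node revises the iterate whenever one worker reports, using outdated information from the others. L-DQN [2] is a method of this kind in which each worker maintains a limited-memory estimate of its Hessian. Theorem 1 of [2] states that, if these estimates are accurate enough, the error decays geometrically over epochs from any starting point.

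The argument in [2] works with products of the inverse aggregate estimate and the local matrices. These products need not be symmetric. They are treated through a matrix convexity theorem, a maximization over an interval in the Loewner order, and an eigenvalue estimate for a product of noncommuting matrices.

**Contributions.** We prove the theorem without these three steps. The master's update is a sum of $n$ local maps, followed by the inverse of one matrix. Each local map has a symmetric Jacobian, so its Lipschitz constant can be read off from the assumptions. The norm of the inverse can be read off in the same way. Multiplying the two bounds cancels $n$ and leaves the rate

$$
\rho=\epsilon\kappa\,(1-\eta\epsilon_d)
$$

in the notation of Section 3. The theorem's lower bound on the stepsize $\eta$ is exactly the inequality $\rho<1$.

**Related work.** The only earlier argument for this theorem that we know of is the one in [2]. Our ingredients are standard. Bounding the Jacobian of a gradient step is the classical analysis of gradient descent [8]. The aggregated update comes from IQN [7] and its asynchronous version DAve-QN [9], whose guarantees are local. The error identity we start from is equation (10) of [2], and we rederive it. Epochs, and the induction over them, are due to Mishchenko, Iutzeler and Malick [6], in the tradition of asynchronous maximum-norm contractions [1, 3]. Our example uses a cycle of the secant method described by Garijo and Jarque [4]. What this note adds to the analysis is that the plain Jacobian bound already yields the full theorem.

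**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $I$ for the identity. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. The matrices $\tilde B_i^t$ of [2] are written $B_i^t$.

## 2 Algorithm

### 2.1 Preliminaries

Time $t=0,1,2,\dots$ counts exchanges with the master. At time $t$, one worker reports and receives a new iterate $x^{t+1}$ in reply. That worker computes its next report at this point. We regard the initial broadcast of $x^0$ as an exchange with every worker at time $-1$.

Let $t-D_i^t$ be the time of the second most recent exchange of worker $i$, up to and including time $t$. The latest report of worker $i$ was therefore computed at

$$
z_i^t=x^{\,t-D_i^t+1}. \tag{2}
$$

For a worker that has not yet reported, we set $t-D_i^t=-1$, so that $z_i^t=x^0$.

### 2.2 The L-DQN Method

**Worker Updates:** In the spirit of L-BFGS [5], each worker keeps a memory $\mathcal M$ of fixed capacity, which represents the matrices

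$$
B(\gamma,\mathcal M)=\gamma I+\sum_{(y,q,\alpha,\beta)\in\mathcal M}\left(\frac{yy^\top}{\alpha}-\frac{qq^\top}{\beta}\right).
$$

Worker $i$ starts at $x^0$ with an empty memory and an initial Hessian estimate. On moving from $z$ to a new point $x$, it forms

$$
s=x-z,\qquad y=\nabla f_i(x)-\nabla f_i(z),\qquad \gamma=\frac{\|y\|^2}{y^\top s},\qquad q=B(\gamma,\mathcal M)s.
$$

It then stores $(y,q,y^\top s,q^\top s)$, discarding the oldest tuple if necessary, and takes $B(\gamma,\mathcal M)$ as its new estimate. These details are needed only in Section 4.

**Master Updates:** Let $B_i^t$ be the estimate attached to $z_i^t$, and let $B^t=\sum_i B_i^t$. With stepsize $\eta$, the iterates are

$$
x^{t+1}=(B^t)^{-1}\sum_{i=1}^n\bigl(B_i^t z_i^t-\eta\nabla f_i(z_i^t)\bigr). \tag{3}
$$

This is equation (6) of [2], the iteration analyzed there, and we take it as the definition of the method. The pseudocode in [2] tracks $(B^t)^{-1}$ by rank-two corrections. To reproduce (3), an implementation must also account for discarded tuples and changes of $\gamma$.

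The *epochs* are given by $E_1=0$ and $E_{m+1}=\min\{t: t-D_i^t\ge E_m\text{ for all }i\}$, with $\min\emptyset=\infty$. We also put $E_0=-1$. Since $t-D_i^t$ is nondecreasing in $t$,

$$
E_{m-1}\le t-D_i^t<t\qquad\text{for all } i,\ m\ge1 \text{ and } t\ge E_m. \tag{4}
$$

## 3 Convergence Analysis

We work under the two assumptions of [2]. The second presupposes that the $f_i$ are twice differentiable and that the $B_i^t$ are symmetric positive definite.

**Assumption 1.** *There are constants $0<\mu<L$ such that, for all $i$ and all $x,\hat x\in\mathbb R^d$,*

$$
\mu\|x-\hat x\|^2\le(\nabla f_i(x)-\nabla f_i(\hat x))^\top(x-\hat x)\le L\|x-\hat x\|^2 .
$$

**Assumption 2.** *There are constants $0<\epsilon_d<\epsilon_u$ such that, for every matrix $B_i^t$ used in (3) and all $x\in\mathbb R^d$,*

$$
\epsilon_d I\preceq (B_i^t)^{-1/2}\,\nabla^2 f_i(x)\,(B_i^t)^{-1/2}\preceq\epsilon_u I .
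$$

In [2], Assumption 2 is quantified over all $x\in\mathbb R^d$, but the displayed Hessian has argument $x^t$. We follow the quantifier. So does the proof in [2], which applies the bounds along the segment from $x^*$ to $z_i^t$. Section 4 shows that the theorem is false if the bounds are imposed at $x^t$ alone. The assumption must also cover the matrices of the first update, since otherwise $x^1$ could be arbitrarily far from $x^*$.

Let $\hat x\to x$ along a line in Assumption 1, and multiply by $(B_i^t)^{1/2}$ on both sides in Assumption 2. This puts the assumptions in the form we use:

$$
\mu I\preceq\nabla^2f_i(x)\preceq LI,\qquad \epsilon_dB_i^t\preceq\nabla^2f_i(x)\preceq\epsilon_uB_i^t. \tag{5}
$$

The following is Theorem 1 of [2], with the rate made explicit. Its proof is in the appendix.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and set $\kappa=L/\mu$ and $\epsilon=\epsilon_u/\epsilon_d$. Suppose that*

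$$
\epsilon<\frac12\left[1+\frac1\kappa+\sqrt{\Bigl(1+\frac1\kappa\Bigr)^2+\frac4\kappa}\,\right] \tag{6}
$$

*and that*

$$
\frac1{\epsilon_d}\Bigl(1-\frac1{\epsilon\kappa}\Bigr)<\eta<\frac2{\epsilon_d+\epsilon_u}. \tag{7}
$$

*Then $\rho:=\epsilon\kappa(1-\eta\epsilon_d)$ lies in $(0,1)$, and the iterates (3) satisfy*

$$
\|x^{t+1}-x^*\|\le\rho^m\|x^0-x^*\|\qquad\text{for all } m\ge 1 \text{ and } t\in[E_m,E_{m+1}). \tag{8}
$$

Condition (6) says only that the interval (7) is nonempty: both statements are equivalent to $\epsilon^2-(1+1/\kappa)\epsilon-1/\kappa<0$. It plays no further part in the proof. As in [2], the accuracy of the estimates is a hypothesis, and we do not claim that the workers' updates always achieve it.

## 4 An Example

This section justifies our reading of Assumption 2. The proof of Theorem 1 does not depend on it. We construct a run with $B^t=\nabla^2f(x^t)$ at every step that nevertheless fails to converge.

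Take $n=d=1$ and $\eta=1$, and write $f=f_1$. In one dimension $\gamma=y/s$. If all stored corrections $y^2/\alpha-q^2/\beta$ vanish, then $q=\gamma s=y$, so the next correction vanishes too. Hence every new estimate equals $y/s$, and (3) is the secant method for $f'=0$.

Let $a=2+\sqrt5$ and $b=(a+1)/2$, so that $a^2=4a+1$. Choose a smooth, even, positive function $h$, constant outside a bounded set, with

$$
h(1)=1,\qquad h(a)=b,\qquad \int_0^1h=a+1,\qquad\int_1^ah=a-1.
$$

This is possible because a positive function with prescribed endpoint values can have any positive integral. Define $f$ by $f''=h$ and $f(0)=f'(0)=0$. Then $x^*=0$, the derivative $f'$ is odd, $f'(1)=a+1$ and $f'(a)=2a$. Assumption 1 holds with $\mu=\min h$ and $L=\max h$.

Starting from $(x^0,B^0)=(a,b)$, we obtain

$$
x^1=a-\frac{2a}{b}=1,\qquad B^1=\frac{2a-(a+1)}{a-1}=1,\qquad x^2=-a,\qquad B^2=\frac{3a+1}{a+1}=b.
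$$

By symmetry, the iterates repeat $a,1,-a,-1$ forever. Up to an affine change of variable, this is the cycle in [4, Section 2.1].

Along this run $B^t=f''(x^t)$ for every $t$. The bounds of Assumption 2 therefore hold at $x=x^t$ with $\epsilon_u=1$ and any $\epsilon_d\in(\frac{\kappa}{\kappa+1},1)$. For these constants $\eta=1$ satisfies (7), so (6) holds as well, yet (8) fails.

## 5 Conclusion

The linear convergence of L-DQN follows from a Lipschitz bound on the maps $x\mapsto B_i^tx-\eta\nabla f_i(x)$. The upper limit on the stepsize fixes the Lipschitz constant, and the lower limit makes the master's update a contraction. The argument applies to any rule for choosing the estimates that satisfies Assumption 2.

## Appendix: Proof of Theorem 1

Put $\theta=1-\eta\epsilon_d$. The lower bound in (7) gives $\eta>0$ and $\rho=\epsilon\kappa\theta<1$. The upper bound gives $\theta>0$ and $1-\eta\epsilon_u>-\theta$.

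Fix $t\ge0$ and let $\phi_i(x)=B_i^tx-\eta\nabla f_i(x)$. By (5), for every $x$,

$$
\frac{\mu}{\epsilon_u}I\preceq B_i^t\preceq\frac{L}{\epsilon_d}I
\qquad\text{and}\qquad
-\theta B_i^t\preceq B_i^t-\eta\nabla^2f_i(x)\preceq\theta B_i^t .
$$

Thus $\|(B^t)^{-1}\|\le\epsilon_u/(n\mu)$, and the symmetric Jacobian $B_i^t-\eta\nabla^2f_i(x)$ of $\phi_i$ has norm at most $\theta L/\epsilon_d$. By the mean value inequality, $\phi_i$ is Lipschitz with that constant.

Now $B^tx^{t+1}=\sum_i\phi_i(z_i^t)$ by (3), and $B^tx^*=\sum_i\phi_i(x^*)$ because $\sum_i\nabla f_i(x^*)=0$. Subtracting and taking norms,

$$
\|x^{t+1}-x^*\|\le\frac{\epsilon_u}{n\mu}\sum_{i=1}^n\frac{\theta L}{\epsilon_d}\,\|z_i^t-x^*\|\le\rho\,\max_i\|z_i^t-x^*\|. \tag{9}
$$

We prove (8) by strong induction on $t$, starting from the trivial case $t=-1$, $m=0$. Let $t\in[E_m,E_{m+1})$ with $m\ge1$. By (2) and (4), each $z_i^t$ equals $x^{s+1}$ for an earlier time $s$ whose epoch has index at least $m-1$. Since $\rho<1$, the induction hypothesis gives $\|z_i^t-x^*\|\le\rho^{m-1}\|x^0-x^*\|$, and (9) yields (8). $\blacksquare$

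*Remark on indexing.* In [6, 9] the reply at time $t$ is called $x^t$, so that (2) reads $z_i^t=x^{t-D_i^t}$. Both labelings occur in [2]. Combining this formula with (3) as written adds one step of delay. In that case $s\ge E_{m-1}-1\ge E_{m-2}$ for $m\ge2$, and the same induction proves (8) with $\sqrt\rho$ in place of $\rho$. The assertion of [2], that (8) holds with some rate below one, is therefore true under either labeling.
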